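# Consistent bilateral assignment without symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

An assignment rule picks a nonnegative matrix with prescribed row and column sums. It is consistent if it also picks every submatrix of a matrix it picks. Moulin (2017) proved that a consistent rule minimizes a sum $\sum W(y_{ia})$ if it is symmetric in rows and in columns, continuous, strictly monotonic, and meets one of two boundary conditions. We characterize the asymmetric rules minimizing $\sum W_{ia}(y_{ia})$, with each $W_{ia}$ smooth and strictly convex.

We assume at least three potential rows and three potential columns, Consistency, and Responsiveness, a monotonicity property of $2\times2$ problems implied by Moulin's axioms. Then any *one* of the following yields the representation: symmetry in rows, symmetry in columns, the first boundary condition, or (with infinitely many potential rows or columns) the second. The whole family consists exactly of the rules that extend, consistently and responsively, to three more rows meeting a solvability condition. As a by-product, the symmetric characterization needs neither continuity nor a boundary condition.

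## 1 The problem and the punchline

Consistency lets us audit a collective decision one subgroup at a time. It does not say that the participants should be treated alike. Yet the classic derivations of an additive objective from Consistency rely on symmetry, which makes the share of one participant directly comparable to that of another.

In bilateral assignment each agent $i$ must receive a total $x_i$, each resource $a$ is available in the amount $r_a$, and we must choose how much $y_{ia}$ of $a$ goes to $i$. Symmetry is often out of place here. Shipping is cheaper on some routes than on others, and workers differ in their aptitude for each job. The natural objective is then $\sum W_{ia}(y_{ia})$, with a separate cost function for each cell.

Moulin [7] treats the symmetric case. He shows that a symmetric and continuous rule is consistent, Monotonic\*, and has Positive Entries (resp. Bounded Entries) if and only if it minimizes $\sum W(y_{ia})$ for a smooth, strictly convex $W$ with $W'(0)=-\infty$ (resp. $W'(\infty)=+\infty$). These axioms are recalled below. He asks for a characterization of all or part of the asymmetric family ([7], Section 7.3), and whether Continuity can be dropped ([7], Remark 3).

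We answer both questions, for populations of at least three potential agents and three potential resources. Some rules in the asymmetric family violate Monotonicity\*, so we use a property that they all share, *Responsiveness*. It concerns only $2\times2$ problems and follows from the hypotheses of [7].

The punchline is that symmetry and the boundary conditions are substitutes. A consistent and responsive rule minimizes a sum $\sum W_{ia}(y_{ia})$ as soon as it has Positive Entries, *or* treats agents equally, *or* treats resources equally, *or* has Bounded Entries in an infinite population. Each condition serves the same purpose: it makes the agents (or the resources) *flexible*, a mild solvability property. Three flexible agents suffice to construct the objective, and this leads to a characterization of the entire family by an extension property.

Section 2 reviews earlier work. Sections 3 to 5 introduce the model, the rules and the axioms. Section 6 states the results and outlines the argument, Section 7 comments on them, and Section 8 contains the proofs.

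## 2 Related literature

The model and the idea of composing the relations between columns come from [7]. The proof there starts from Young's parametric representation of symmetric rationing rules [14] and ends with the associativity equation. We keep Young's idea of comparing agents two at a time, but his theorem is unavailable without symmetry. Axiomatic work on proportional and entropic assignment includes [1], [6] and [8]. Objectives made of a linear cost and a convex penalty are familiar as regularized optimal transport; see for instance [4].

For a single resource, Stovall [11] characterizes the asymmetric parametric rules with the help of two axioms comparing different versions of the same claimant. Schlegel [10] characterizes, without assuming symmetry or continuity, the consistent rules meeting two composition axioms. We use neither kind of axiom, and rely instead on Consistency in two dimensions.

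Csiszár [3] derives separable objectives for rules selecting a point from sets defined by arbitrary linear constraints. His axioms compare nested feasible sets, whereas distinct assignment problems on the same agents and resources have disjoint feasible sets.

Two ideas from other fields lie behind the proof. That three rows and three columns should produce a group is suggested by Zaslavsky's theorem on biased expansions of 3-connected graphs [15]. That theorem presupposes unrestricted solvability, which fails here. To pass from partially defined translations to an additive scale, as in Hölder's theory of measurement [5], we adapt the covering construction of Haar measure [13].

## 3 Assignment problems and rules

The sets $\mathcal N$ of potential agents and $\mathcal A$ of potential resources may be finite or infinite. **Unless stated otherwise, each has at least three elements.** We write $z_S=\sum_{s\in S}z_s$, and call a vector or matrix *positive* if all its entries are strictly positive.

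A *problem* $P=(N,A,x,r)$ consists of nonempty finite sets $N\subseteq\mathcal N$, $A\subseteq\mathcal A$ and vectors $x\in\mathbb R_+^N$, $r\in\mathbb R_+^A$ with $x_N=r_A$. Its feasible set $\Phi(P)$ contains the nonnegative $N\times A$ matrices with row sums $x$ and column sums $r$.

**Definition 1** *A rule $F$ selects a matrix $F(P)\in\Phi(P)$ in every problem $P$. A matrix is* fair *if $F$ selects it in the problem given by its own row and column sums.*

Unlike in [7], neither symmetry nor continuity is part of the definition.

- **Consistency (CSY):** all submatrices of a fair matrix are fair.
- **Equal Treatment of Agents (ETA):** if $x_i=x_j$, rows $i$ and $j$ of $F(P)$ coincide.
- **Equal Treatment of Resources (ETR):** if $r_a=r_b$, columns $a$ and $b$ of $F(P)$ coincide.

The two symmetry axioms of [7] imply ETA and ETR respectively. Under CSY, adding or deleting a null row or column does not affect fairness.

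## 4 Asymmetric welfarist rules

A *profile* $W$ specifies, for each $(i,a)\in\mathcal N\times\mathcal A$, a strictly convex and continuously differentiable function $W_{ia}$ on $]0,\infty[$. Write $w_{ia}=W'_{ia}$, define values at $0$ and $\infty$ as limits, and set
$$\ell_{ia}=w_{ia}(0)\ge-\infty,\qquad u_{ia}=w_{ia}(\infty)\le+\infty .$$

**Definition 2** *The welfarist rule $F^W$ selects*
$$F^W(P)=\arg\min_{y\in\Phi(P)}\ \sum_{(i,a):\,x_i,r_a>0}W_{ia}(y_{ia}).\tag{1}$$

The objective is lower semicontinuous, strictly convex, and finite at the proportional assignment, so the minimizer exists and is unique. The rule is unchanged if we replace each $W_{ia}(z)$ by
$$\kappa W_{ia}(z)+(c_i+c'_a)z+c''_{ia},\qquad\kappa>0.\tag{2}$$

For example, $W_{ia}(z)=c_{ia}z+z\ln z$ gives biproportional fitting, and $W_{ia}(z)=c_{ia}z+z^2/2$ gives transport with a quadratic congestion cost.

For a $2\times2$ matrix we use the notation
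$$y=\begin{pmatrix}y_{ia}&y_{ib}\\y_{ja}&y_{jb}\end{pmatrix},\qquad C=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
$$D(y)=w_{ia}(y_{ia})+w_{jb}(y_{jb})-w_{ib}(y_{ib})-w_{ja}(y_{ja}).$$
We write $y'\succeq y$ if $y'$ has weakly larger diagonal entries and weakly smaller off-diagonal entries than $y$.

**Lemma 1** *The rule $F^W$ is consistent. If $x,r$ are positive, a matrix $y\in\Phi(P)$ equals $F^W(P)$ if and only if there are real numbers $\alpha_i,\beta_a$ such that*
$$w_{ia}(y_{ia})\ge\alpha_i+\beta_a\ \text{ for all }i,a,\text{ with equality when }y_{ia}>0.\tag{3}$$
*A $2\times2$ matrix is fair for $F^W$ if and only if*
$$\{y_{ib},y_{ja}>0\Rightarrow D(y)\ge0\}\quad\text{and}\quad\{y_{ia},y_{jb}>0\Rightarrow D(y)\le0\}.\tag{4}$$

**Proof** System (3) is the Kuhn–Tucker condition. It is necessary and sufficient for a convex program with affine constraints that has a feasible point interior to the domain of the objective ([9], Section 28); the proportional assignment is such a point. Submatrices inherit (3), which gives CSY. In a $2\times2$ problem the feasible set is a segment with direction $C$, and $D$ is the derivative of the objective in that direction. This gives (4). ■

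## 5 Monotonicity, limit properties and flexibility

We first recall three axioms from [7]. An *$a$-shift* strictly raises $r_a$ and weakly lowers the other coordinates of $r$, keeping $x$ fixed. An *$i$-shift* of $x$ is defined likewise. Let $y,y'$ be the selected matrices before and after a change.

- **Monotonicity\* (MON\*):** $y'_{ia}>y_{ia}$ after an $a$-shift if $0<y_{ia}<x_i$, and after an $i$-shift if $0<y_{ia}<r_a$.
- **Positive Entries (PE):** $y_{ia}>0$ whenever $x_i,r_a>0$.
- **Bounded Entries (BE):** fix $N,A,i,a$ and a sequence of problems in which $x_i-r_{A\setminus a}\to\infty$, while $\min\{x_j,r_b\}$ stays bounded for all $(j,b)\ne(i,a)$. Then $y_{ia}-(x_i-r_{A\setminus a})\to0$.

The difference in BE equals the sum of the entries outside row $i$ and column $a$.

Our monotonicity axiom considers a joint increase of one row sum and one column sum.

- **Responsiveness (RES):** in a $2\times2$ problem, raise both $x_i$ and $r_a$ by $\varepsilon>0$. Then $y_{ia},y_{ib},y_{ja}$ all increase weakly, and strictly if $y$ is positive.

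The weak part is a two-sided relative of the linked monotonicity of claims and resources in rationing (see [12]).

**Lemma 2** *Every welfarist rule is responsive. The rule $F^W$ meets PE if and only if $\ell_{ia}=-\infty$ for all $i,a$. It meets BE if and only if $u_{ia}=+\infty$ for all $i,a$.*

A *pair* of an agent is a possible row $p=(p_a,p_b)$ for that agent on two resources. Two pairs of different agents on the same resources *match*, written $p\sim q$, if they form a positive fair matrix.

**Definition 3** *Agent $k$ is* flexible *if every positive pair of every other agent is matched by some pair of $k$.*

Thus a flexible agent can always join another agent and receive some of both resources, without disturbing that agent's shares.

**Lemma 3**

*i) CSY, ETA and MON\* together imply RES.*

*ii) If a responsive rule meets any one of ETA, PE and BE, then all agents are flexible.*

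## 6 Characterizing asymmetric welfarist rules

**Theorem 1** *Let $F$ be consistent and responsive, with at least three flexible agents. There is a profile $W$ such that $F(P)=F^W(P)$ whenever some flexible agent is absent from $P$, and whenever $F(P)$ has a positive row. In particular $F=F^W$ if infinitely many agents are flexible. The $2\times2$ problems determine $W$ up to the transformations (2).*

**Theorem 2**

*i) A rule meets CSY, RES and PE if and only if it is a rule $F^W$ with $W'_{ia}(0)=-\infty$ for all $i,a$.*

*ii) Suppose $\mathcal N$ or $\mathcal A$ is infinite. A rule meets CSY, RES and BE if and only if it is a rule $F^W$ with $W'_{ia}(\infty)=+\infty$ for all $i,a$.*

*iii) A rule meets CSY, RES and ETA if and only if it is a rule $F^W$ with $W_{ia}=W_a$ independent of $i$.*

*iv) A rule is welfarist if and only if it extends to a consistent and responsive rule with three additional potential agents, all three flexible.*

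Exchanging rows and columns preserves CSY, RES, MON\*, PE and BE. So each statement has a transposed version; for instance ETR in *iii)* gives $W_{ia}=W_i$.

The next result uses only axioms assumed in [7].

**Corollary** *A rule meets CSY, MON\* and ETA if and only if it is a rule $F^W$ with $W_{ia}$ independent of $i$. It meets ETR as well if and only if a single function can be used in all cells.*

With Lemma 2, the second sentence contains both parts of the theorem in [7]. It shows that, given MON\*, neither Continuity nor weak Monotonicity has to be assumed there. It also covers the functions with bounded derivative, which meet neither boundary condition.

We now outline the proof of Theorem 1. Any nonnegative $2\times2$ matrix $y$ can be written
$$y=F(P_y)+e(y)\,C,$$
where $P_y$ is the problem with the row and column sums of $y$. We call the number $e(y)$ the *excess* of $y$, and write $e(p,q)$ when the rows are $p,q$. The excess vanishes exactly at fair matrices, and changes sign when we exchange the rows or the columns.

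**Lemma 4** *Let $F$ be responsive.*

*i) The excess is continuous, and $y'\succeq y$ implies $e(y')\ge e(y)$.*

*ii) Let $y$ be fair. Suppose that $y'$ differs from $y$ in all four entries, or that $y$ is positive and $y'\ne y$. Then $y'\succeq y$ implies $e(y')>0$, and $y\succeq y'$ implies $e(y')<0$.*

Fix a flexible agent 1. Her pairs matching a given pair of another agent form an increasing curve, which converts quantities of one resource into quantities of another. A third agent ensures that these curves do not cross, and a third resource ensures that they compose.

We show that a composite of such conversions with a fixed point is the identity. This rigidity yields an invariant length on intervals, hence the marginal costs $w_{1a}$. The marginal costs of the other agents are read off from their matches with agent 1. Finally we pass from $2\times2$ problems to large ones by adding a flexible agent with a very large total, whose row supplies the multipliers in (3).

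*Remark (tightness).* Section 8.7 proves the following.

- (a) MON\* cannot replace RES in Theorem 2: "only if" would fail in *i)*, and "if" would fail in *ii)*.
- (b) With only two potential resources, CSY, RES, PE and ETA do not imply that the rule is welfarist. By transposition, three potential agents are needed too.
- (c) CSY and RES alone do not imply that the rule is welfarist, even in an infinite population.
- (d) Statement *ii)* fails when $|\mathcal N|=|\mathcal A|=3$. In particular the restriction on $P$ in Theorem 1 cannot simply be deleted.

## 7 Concluding comments

### 7.1 Bilateral rationing

Section 7.2 of [7] asks for an extension to problems with a deficit, $x_N\ge r_A$, where agent $i$ bears the loss $x_i-y_{iA}\ge0$. Record the losses in an extra column $0$. A rationing rule $G$ then defines an assignment rule $F$ on the resources $\mathcal A\cup\{0\}$; problems without column $0$ are solved by $G$ as balanced problems.

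Consistency of $F$ amounts to three properties of $G$. Two are those of [7]: the solution survives the removal of an agent, or of a resource, together with the corresponding shares. The third is that the solution is unchanged if every claim is lowered to the amount actually received.

By the Corollary, $G$ has these three properties, treats equal claims equally, and induces a rule $F$ meeting MON\*, if and only if it minimizes
$$\sum_{N\times A}W_a(y_{ia})+\sum_NV(x_i-y_{iA})$$
for smooth and strictly convex $W_a$ and $V$, with null rows and columns omitted as in (1). We make no claim when the third property is dropped.

### 7.2 An open question

The strict part of RES excludes kinks in $W_{ia}$, and flexibility excludes absolute priorities. It remains to describe the asymmetric consistent rules that satisfy only the weak inequalities of RES.

## 8 Appendix: proofs

### 8.1 Lemma 2

**RES.** When $x_i$ and $r_a$ rise by $\varepsilon$, the entries $y_{ib},y_{ja}$ rise by some $\theta$, the entry $y_{jb}$ falls by $\theta$, and $y_{ia}$ rises by $\varepsilon-\theta$.

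If $\theta<0$, then $y'\succeq y$ with all four entries different. Now (4) gives $D(y)\ge0\ge D(y')$, contradicting the strict monotonicity of the functions $w$. The case $\theta>\varepsilon$ is the same with $y,y'$ exchanged.

Let $y$ be positive, so that $D(y)=0$. If $\theta=0$, then $y'$ is positive and $D(y')>0$. If $\theta=\varepsilon$, then $y'_{ib},y'_{ja}>0$ and $D(y')<0$. Both contradict (4).

**PE.** If all $\ell_{ia}=-\infty$, then (3) excludes zero entries. Conversely, assume PE and let $\ell_{ia}$ be finite. A $2\times2$ matrix whose only zero is $y_{ia}$ is not fair, so $D(y)<0$ by (4). Varying the other three entries gives
$$\ell_{ia}+u_{jb}\le\ell_{ib}+\ell_{ja}.$$
All four terms are therefore finite. As $\ell_{ib}$ is finite, the same inequality holds with $a,b$ exchanged. Adding the two yields $u_{ja}+u_{jb}\le\ell_{ja}+\ell_{jb}$, which is impossible.

**BE.** Let all $u_{ia}=+\infty$ and take a sequence as in BE. Then $y_{ia}\to\infty$ and the other entries are bounded. If $y_{jb}\ge\eta>0$ along a subsequence, with $j\ne i$ and $b\ne a$, then $D\to+\infty$ on the corresponding submatrix, contradicting (4).

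Conversely, assume BE and let $u_{ia}$ be finite. Fix positive $y_{ib},y_{ja},y_{jb}$ and let $y_{ia}\to\infty$. The $(j,b)$ entry of $F^W(P_y)$ tends to $0$, so eventually $e(y)>0$, and $D(y)>0$ by strict convexity. Hence
$$u_{ia}+\ell_{jb}\ge u_{ib}+u_{ja}.$$
Again all terms are finite. Exchanging $a,b$ and adding gives the same contradiction. ■

### 8.2 Lemma 4

This lemma comes first because Lemma 3 uses it.

*i)* Raise one entry of $y$ by $\varepsilon$. By RES the same entry of $F(P_y)$ rises by an amount in $[0,\varepsilon]$. So $e$ moves by at most $\varepsilon$: weakly up for a diagonal entry, and weakly down for an off-diagonal one.

*ii)* Assume $y'\succeq y$; the other case follows by exchanging the columns. If all four entries differ, then $y'\succeq y+\varepsilon C$ for a small $\varepsilon>0$, so $e(y')\ge\varepsilon$.

If $y$ is positive and $y'\neq y$, choose a positive $y''$ that differs from $y$ in exactly one entry, with $y'\succeq y''\succeq y$. By the strict part of RES, two positive fair matrices cannot differ in exactly one entry. Hence $e(y')\ge e(y'')>0$. ■

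### 8.3 Lemma 3

**Statement *i)*, Step 1** *MON\* implies weak monotonicity in two-resource problems.*

Fix $x$, and let $f(t)$ be column $a$ of the solution when $r_a=t\in[0,x_N]$. Its coordinates sum to $t$. Call $t$ *good* if $f(t)\le f(t')$ for all $t'\ge t$. Clearly $0$ is good. Let $\tau$ be the supremum of those $t$ for which all of $[0,t]$ is good.

If $\tau>0$, the left limit $f(\tau-)$ exists, has sum $\tau$, and is below $f(t')$ for all $t'\ge\tau$. So it equals $f(\tau)$. Thus $\tau$ is good in every case.

Suppose $\tau<x_N$. For $t>\tau$ we have $f_i(\tau)\le f_i(t)\le f_i(\tau)+t-\tau$. If $f_i(\tau)=x_i$, then $f_i$ is constant from $\tau$ on. Otherwise $f_i(t)<x_i$ for $t$ close to $\tau$, and then $f_i(t')\ge f_i(t)$ for all $t'>t$, either by MON\* or because $f_i(t)=0$. So all $t$ close to $\tau$ are good, a contradiction.

Hence $f$ is weakly increasing, and it is continuous because its coordinates sum to $t$. The transposed statement holds for two-agent problems.

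**Step 2** *A fair $2\times2$ matrix extends to a fair matrix with any third agent, whose total may be prescribed.*

In the three-agent problem let $r_a$ increase from $0$ to its maximum. The amount of $a$ going to the original two agents varies continuously, so it passes through its original value. At that point CSY gives them their original rows.

**Step 3** *RES holds.*

Let $y$ be fair with rows $p,q$ for agents $i,j$. Let $y'$ be the solution after $x_i$ and $r_a$ rise by $\varepsilon$. Extend $y$ by a row $v$ with total $x_i+\varepsilon$ for a third agent $k$.

By ETA, the matrix giving $(p+v)/2$ to both $i$ and $k$ is fair. The fair matrix $(p,v)$ is reached from it by a $k$-shift. So $v\ge p$ by Step 1, and by MON\* both inequalities are strict if $p$ is positive.

Next extend the fair matrix $(v,q)$ of agents $k,j$ by agent $i$, with total $x_i+\varepsilon$. By ETA her row is $v$, so $(v,q)$ is also fair for agents $i,j$. (This relabelling argument is known in rationing: see [2], and [10], Remark 2.6.)

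The matrix $(v,q)$ has the row sums of $y'$. Its column $a$ sums to $v_a+q_a\le p_a+\varepsilon+q_a$, with strict inequality if $y$ is positive. Step 1 gives $y'_{ia}\ge v_a\ge p_a$ and $y'_{ja}\ge q_a$, and MON\* makes both increases strict if $y$ is positive. Finally $y'_{ib}-y_{ib}=y'_{ja}-y_{ja}$.

**Statement *ii)*** Fix a positive pair $q$ of agent $j$. We need a positive pair $p$ of agent $k\neq j$ with $e(p,q)=0$. Under ETA take $p=q$. Under PE we have $e((1,0),q)>0>e((0,1),q)$. Under BE we have $e((M,1),q)>0>e((1,M),q)$ for large $M$. In the last two cases, Lemma 4 *i)* gives a zero on the open segment joining the two pairs. ■

### 8.4 Theorem 1

Let $F$ meet CSY and RES, and let agents $1,2,3$ be flexible. Steps 1 and 2 do not use flexibility, so they also hold with rows and columns exchanged.

**Step 1** *Let $p,q,v$ be pairs of three distinct agents on the same two resources. If $p\sim q$, then $e(p,v)$ and $e(q,v)$ have the same sign, zero included.*

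Apply $F$ to the row and column sums of the matrix with rows $p,q,v$. The resulting rows are
$$p+\delta_1(1,-1),\qquad q+\delta_2(1,-1),\qquad v+\delta_3(1,-1),$$
where $\delta_1+\delta_2+\delta_3=0$. Any two of them form a fair matrix.

If $\delta_1\delta_2\le0$, the first two form a matrix comparable to $(p,q)$ under $\succeq$. By Lemma 4 it equals $(p,q)$. Then all $\delta$'s vanish, and so do both excesses.

Otherwise $\delta_1,\delta_2$ have the same strict sign and $\delta_3$ has the opposite one. By the four-entry case of Lemma 4, both excesses have the sign of $\delta_3$.

**Step 2** *Fix a positive pair $q$ of agent $j$. The pairs of agent $i$ matching $q$, if any, form the graph of an increasing homeomorphism between two open intervals.*

By Lemma 4, two distinct such pairs are strictly ordered, in the same direction in both coordinates.

Let $p,p'$ be two of them, and $p_a<z<p'_a$. Then $e((z,p_b),q)>0>e((z,p'_b),q)$, so some pair with first coordinate $z$ matches $q$. The first projection is thus an interval.

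For small $\eta>0$ the excess is positive at $(p_a,p_b-\eta)$ and negative at $(p_a,p_b+\eta)$. These signs persist when $p_a$ moves slightly, so the interval is open. The same holds for the second projection, and an increasing bijection between intervals is a homeomorphism.

**Step 3** *Let $k$ be flexible, and let $z=(z_a,z_b,z_c)$ be a positive row of another agent. Some positive row $q$ of agent $k$ matches $z$ on each of $\{a,b\}$, $\{b,c\}$, $\{a,c\}$.*

Let $J_a$ be the set of $q_b$ such that $(q_a,q_b)\sim(z_a,z_b)$ for some $q_a$. Define $J_c$ likewise. Both are nonempty open intervals. If they meet, we get matches on $\{a,b\}$ and $\{b,c\}$, and the transposed Step 1 gives the match on $\{a,c\}$.

Otherwise we may assume that $J_a$ lies to the left of $J_c$. The number $\theta=\sup J_a$ belongs to neither. The function
$$q_a\mapsto e\begin{pmatrix}z_a&z_b\\q_a&\theta\end{pmatrix}$$
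has no zero on $]0,\infty[$. It is positive somewhere by Lemma 4, hence everywhere. In the same way
$$e\begin{pmatrix}z_c&z_b\\q_c&\theta\end{pmatrix}<0\quad\text{for all }q_c>0.$$
By flexibility we can choose $(q_a,q_c)\sim(z_a,z_c)$. The two opposite signs then contradict the transposed Step 1.

**Step 4** *Links and their composition.*

Let $X_a$ be a copy of $]0,\infty[$, representing agent 1's share of resource $a$. Let $X$ be the disjoint union of the $X_a$. For $a\ne b$, a *link* from $X_a$ to $X_b$ is the set $L(q)$ of pairs of agent 1 that match a given positive pair $q$ of another agent. It is nonempty because agent 1 is flexible. By Step 2 we may regard it as an increasing homeomorphism between open intervals. Its inverse is also a link.

*Each point $p\in X_a\times X_b$ lies on exactly one link.* It lies on at least one because agent 2 is flexible. Suppose $p\sim q$ and $p\sim q'$. If $q,q'$ belong to different agents, Step 1 gives first $q\sim q'$ and then $L(q)=L(q')$. If they belong to the same agent, choose $v\sim p$ for a different agent in $\{2,3\}$. Then $L(q)=L(v)=L(q')$.

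*If $a,b,c$ are distinct, the composite of a link $g$ from $X_a$ to $X_b$ and a link $g'$ from $X_b$ to $X_c$ is a restriction of a link.* Take $z_a$ in the domain of $g'g$, and set $z=(z_a,g(z_a),g'g(z_a))$. Step 3 gives a row $q$ of agent 2 matching $z$, so $g=L(q_a,q_b)$ and $g'=L(q_b,q_c)$. The triple built from any other point of the domain matches $q$ on $\{a,b\}$ and $\{b,c\}$. By the transposed Step 1 it does so on $\{a,c\}$. Hence $g'g$ is a restriction of $L(q_a,q_c)$.

**Step 5** *Rigidity.*

Call two points of $X$ *adjacent* if they lie in different sets $X_a$. Suppose we attach to all adjacent $z,z'$ an object $\gamma(z,z')$. The objects are either real numbers, composed by addition, or germs of homeomorphisms sending $z$ to $z'$. Assume
$$\gamma(z',z)=\gamma(z,z')^{-1},\qquad\gamma(z',z'')\circ\gamma(z,z')=\gamma(z,z'')\tag{5}$$
for pairwise adjacent points.

*Claim: the composite along any closed chain of successively adjacent points is trivial.*

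Consider three consecutive steps $z_0,z_1,z_2,z_3$. If $z_0,z_2$ are adjacent, delete $z_1$. Failing that, if $z_1,z_3$ are adjacent, delete $z_2$. Otherwise the four points lie in two of the sets $X_a$. Take a point $o$ in a third one. Each step factors through $o$ by (5), so the three steps can be replaced by $z_0,o,z_3$. In each case the chain is shortened without changing its endpoints or its composite. We end with a closed chain of two steps, which proves the claim.

A *move* is a finite composite of links with nonempty domain. It is an increasing homeomorphism between open intervals. Moves are closed under inversion and nonempty composition, and any point of $X$ can be moved to any other.

By Step 4 the germs of links satisfy (5). So a move is the identity near each of its fixed points. Its fixed points therefore form an open and closed subset of its domain, an interval. We conclude that
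$$\text{a move with a fixed point is the identity on its domain.}\tag{6}$$

**Step 6** *There are continuous, strictly increasing functions $w_{1a}$ such that the links from $X_a$ to $X_b$ are exactly the nonempty level sets of $w_{1a}(p_a)-w_{1b}(p_b)$.*

A *segment* is a nondegenerate compact interval in some $X_a$. Fix a segment $K_0$. Given a nonempty open interval $U$, a *copy* of $U$ is a set $g(U\cap\operatorname{dom}g)$, where $g$ is a move. Copies are open intervals and they cover $X$. Let $(K:U)$ be the least number of copies needed to cover the segment $K$. We record three facts.

(A) We have $(g(K):U)=(K:U)$ whenever the move $g$ is defined on $K$. Moreover $(K:U)\le(K:\operatorname{int}K')\,(K':U)$ for all segments $K,K'$. Both follow from closure under composition and inversion.

(B) If an interior point cuts $K$ into the segments $K'$ and $K''$, then
$$(K:U)\le(K':U)+(K'':U)\le(K:U)+2.$$
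Indeed, an interval meeting both parts contains the cutting point, and no point lies in three members of a minimal cover by intervals.

(C) For every $z\in X$ and $m\ge1$ there is a segment $V$, with $z$ in its interior, and moves $g_1,\dots,g_m$ defined on $V$ such that the $g_k(V)$ are disjoint subsets of $K_0$. Moreover $(K_0:U)\ge m/2$ for every nonempty open interval $U\subset V$.

To prove (C), move $z$ to $m$ distinct interior points of $K_0$ and take $V$ small. Suppose the copy of $U$ under a move $h$ contained $g_k(V)$. Then $h^{-1}g_k$ would map $V$ into $U\subsetneq V$. It would have a fixed point without being the identity, contradicting (6). An interval meeting three of the $g_k(V)$ contains the middle one, so each copy of $U$ meets at most two of them. This proves (C).

Now let $U_n$ be open intervals shrinking to a point. By (C), $(K_0:U_n)\to\infty$. By (A),
$$\frac1{(K_0:\operatorname{int}K)}\le\frac{(K:U_n)}{(K_0:U_n)}\le(K:\operatorname{int}K_0).$$
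Let $\mu(K)$ be the limit of the middle ratio along a fixed free ultrafilter on the integers. Then $0<\mu(K)<\infty$ and $\mu(K_0)=1$. By (A), $\mu$ is invariant under moves. By (B), it is additive when a segment is cut in two. By (C), every point is therefore interior to a segment $V$ with $\mu(V)\le1/m$.

Define $w_{1a}$, up to a constant, by $w_{1a}(z')-w_{1a}(z)=\mu([z,z'])$ for $z<z'$ in $X_a$. This function is strictly increasing and continuous. By invariance, $w_{1a}(p_a)-w_{1b}(p_b)$ is constant on each link.

A nonempty level set is the graph of a function on an interval. That interval is partitioned by the open domains of the links contained in the level set. So there is only one such link.

**Step 7** *There is a profile $W$ such that $e$ and $D$ have the same sign on every positive $2\times2$ matrix.*

Fix $j\ne1$. For a positive pair $q$ of agent $j$, let $\lambda(q_a,q_b)$ be the value of $w_{1a}-w_{1b}$ on the link $L(q)$. Then $\lambda(q_b,q_a)=-\lambda(q_a,q_b)$. Step 3 with $k=1$ gives
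$$\lambda(q_a,q_b)+\lambda(q_b,q_c)=\lambda(q_a,q_c).$$
By the claim in Step 5, applied now to the shares of agent $j$, the sum of $\lambda$ along any closed chain is zero. Hence $\lambda(q_a,q_b)=w_{ja}(q_a)-w_{jb}(q_b)$ for some real functions $w_{ja}$, $a\in\mathcal A$. By Step 6, a positive $2\times2$ matrix of agents $1,j$ is fair if and only if $D=0$.

Given $q_a>0$, embed it in such a fair matrix and hold column $b$ fixed. By the transposed Step 2, the positive columns $(p'_a,q'_a)$ that keep the matrix fair form the graph of an increasing homeomorphism between open intervals. On this graph $w_{ja}(q'_a)-w_{1a}(p'_a)$ is constant. So $w_{ja}$ is continuous and strictly increasing near every point, hence on $]0,\infty[$. Primitives of the functions $w_{ia}$ therefore form a profile $W$.

To compare signs, fix a positive pair $q$ of agent $j$. In the coordinates $(w_{1a}(p_a),w_{1b}(p_b))$, the sets $\{D>0\}$ and $\{D<0\}$ of positive pairs of agent 1 are convex. The excess does not vanish on them, so it has constant sign on each. Start from a pair matching $q$ and raise $p_a$, or raise $p_b$. Lemma 4 shows that these signs are those of $D$.

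For positive pairs $q,v$ of two agents other than 1, choose a pair $p\sim q$ of agent 1. By Step 1, $e(q,v)$ has the sign of $e(p,v)$. This is the sign of $D(p,v)=D(q,v)$.

**Step 8** *If $y=F(P)$ has a positive row, then $y=F^W(P)$.*

Consider first any fair $2\times2$ matrix with positive off-diagonal entries. Adding $\varepsilon C$, for small $\varepsilon>0$, gives a positive matrix with excess $\varepsilon$, so $D>0$ there. Letting $\varepsilon\to0$ shows that $D\ge0$ at the original matrix.

Now delete the null rows of $y$. Let row $k$ be positive, and set $\beta_a=w_{ka}(y_{ka})$ and $\alpha_k=0$. If $i\ne k$ and $y_{ib}>0$, then CSY and the previous paragraph give
$$w_{ia}(y_{ia})-\beta_a\ge w_{ib}(y_{ib})-\beta_b\quad\text{for all }a.$$
The right side is thus the same for all $b$ with $y_{ib}>0$. Call it $\alpha_i$. Then (3) holds.

**Step 9** *If a flexible agent $k$ is absent from $P=(N,A,x,r)$, then $F(P)=F^W(P)$.*

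We may assume that $x,r$ are positive and $|A|\ge2$. For each $j\in N$ and all distinct $a,c\in A$, choose a pair $(p_a,p_c)$ of agent $k$ matching the pair $(x_j,\,r_c/|N|)$ of agent $j$. Let $M$ be the largest of the numbers $p_a$, and fix $t>|A|M$.

Consider any problem $\tilde P=(N\cup\{k\},A,(x,t),\tilde r)$ with $\tilde r\ge r$, and let $\tilde y=F(\tilde P)$. We claim that row $k$ of $\tilde y$ is positive. Suppose $\tilde y_{kc}=0$. Then $\tilde y_{ka}>M$ for some $a\neq c$, and $\tilde y_{jc}\ge r_c/|N|$ for some $j\in N$. Hence
$$\begin{pmatrix}\tilde y_{ka}&0\\\tilde y_{ja}&\tilde y_{jc}\end{pmatrix}\succeq\begin{pmatrix}p_a&p_c\\x_j&r_c/|N|\end{pmatrix}.$$
The two matrices are fair and distinct, and the second is positive. This contradicts Lemma 4. The claim and Step 8 give $F(\tilde P)=F^W(\tilde P)$.

Now let $y^*=F^W(P)$, with multipliers $\alpha,\beta$ as in (3). Let $v$ minimize $\sum_A(W_{ka}(v_a)-\beta_av_a)$ subject to $v\ge0$ and $v_A=t$. The Kuhn–Tucker condition for this program provides $\alpha_k$ such that the row $v$ satisfies (3).

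So $y^*$ augmented by the row $v$ equals $F^W(\tilde P)$ for $\tilde r=r+v$. It therefore equals $F(\tilde P)$, and CSY gives $y^*=F(P)$.

**Step 10** *Uniqueness.*

Suppose $F^{\tilde W}$ also agrees with $F$ on $2\times2$ problems. Set $\phi_{ia}=\tilde w_{ia}\circ w_{ia}^{-1}$. Take a positive fair $2\times2$ matrix $y$, and write $t_{ia}=w_{ia}(y_{ia})$, and so on. By (4), for all small $s,s'$,
$$\phi_{ia}(t_{ia}+s+s')+\phi_{jb}(t_{jb})=\phi_{ib}(t_{ib}+s)+\phi_{ja}(t_{ja}+s').$$
The increments of $\phi_{ia},\phi_{ib},\phi_{ja}$ at these points are therefore one and the same continuous, locally additive function. It is linear near $0$.

Every positive value of every cell occurs in a positive fair $2\times2$ matrix involving agent 1 and any chosen second resource. So all the $\phi_{ia}$ are affine, with a common slope $\kappa>0$. Their intercepts satisfy $c_{ia}+c_{1b}=c_{ib}+c_{1a}$, so they have the form $c_i+c'_a$. This is (2). ■

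### 8.5 Theorem 2

Welfarist rules meet CSY and RES, and Lemma 2 determines when they meet PE or BE. If $W_{ia}$ does not depend on $i$, uniqueness of the minimizer gives ETA. This proves "if" in *i)–iii)*. For "only if", all agents are flexible by Lemma 3, so Theorem 1 provides a profile $W$. It is enough to consider positive $x,r$.

*i)* By PE the matrix $F(P)$ is positive. So $F=F^W$, and Lemma 2 applies.

*ii)* After transposing if necessary, $\mathcal N$ is infinite. So $F=F^W$, and Lemma 2 applies.

*iii)* Any two rows of a fair matrix are ordered coordinatewise. Indeed, suppose $y_{ia}>y_{ja}$ and $y_{ib}<y_{jb}$. Replace both rows of this $2\times2$ submatrix by their average. The result is fair by ETA, lies below the submatrix for $\succeq$, and differs from it in all four entries. This contradicts Lemma 4.

So $F(P)$ has a largest row, which is positive because $r$ is. Hence $F=F^W$. Since identical positive pairs match, (4) gives
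$$w_{ja}(z)-w_{1a}(z)=w_{jb}(z')-w_{1b}(z')\quad\text{for all }a\ne b\text{ and }z,z'>0.$$
This difference depends only on $j$, and (2) lets us remove it.

*iv)* Given $F^W$, assign the function $z\ln z$ to every cell of three new agents. The extended rule is consistent and responsive. The new agents are flexible by (4), because $\ln p_a-\ln p_b$ takes all real values.

Conversely, apply Theorem 1 to the extension. The new flexible agents are absent from every original problem. ■

### 8.6 Corollary

Lemma 3 *i)* and Theorem 2 *iii)* give "only if" in the first statement. For the converse we must check MON\* when $W_{ia}=W_a$.

As just shown, the rows of a fair matrix $y$ are ordered. After deleting null rows and columns, $y$ therefore has a positive row and a positive column. We treat $a$-shifts using only (3) and the positive row; the transposed argument treats $i$-shifts.

Let $0<y_{ia}<x_i$, let $y'$ be the solution after an $a$-shift, and put $d=y'-y$. With the multipliers of (3), set $\sigma_j=\alpha_j-\alpha'_j$ and $\tau_b=\beta'_b-\beta_b$, where $\tau_b=-\infty$ if $r'_b=0$. By (3), $d_{jb}$ has the sign of $\tau_b-\sigma_j$, except that it may be zero when $y_{jb}=0$.

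Suppose $d_{ia}\le0$. Then $i$ belongs to $S=\{j:\sigma_j\ge\tau_a\}$. Let $B=\{b\ne a:\tau_b\ge\tau_a\}$. Since the rows of $d$ sum to zero,
$$0\ge r'_B-r_B=\sum_{j\notin S,\,b\in B}d_{jb}+\sum_{j\in S,\,b\notin B}(-d_{jb}).\tag{7}$$
Every term on the right is nonnegative, so all vanish and $r'_B=r_B$. Consequently, whenever $b\ne a$ and $y_{jb}>0$, we have $j\in S$ if and only if $b\in B$.

Row $i$ has a positive entry outside column $a$, so $B$ is nonempty. The positive row then belongs to $S$, so $B=A\setminus a$. Now $r'_B=r_B$ contradicts $r'_a>r_a$.

Finally, under ETR a matrix with two identical columns is fair. By (4), $w_a-w_b$ is then constant, so (2) lets us use a single function. Conversely a single function gives ETR, by uniqueness of the minimizer. ■

### 8.7 Tightness

**(a)** *Statement ii).* Let $W_{ia}(z)=z^2/2+c_{ia}z$, with $c_{2a}=5$, $c_{2b}=c_{1c}=10$, and all other costs zero. On agents $1,2$ and resources $a,b,c$, the matrices
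$$\begin{pmatrix}1&1&0\\0&0&1\end{pmatrix},\qquad\begin{pmatrix}1&1&0\\ \tfrac12&0&\tfrac12\end{pmatrix}$$
satisfy (3). For the first take $\alpha=(0,0)$, $\beta=(1,1,1)$. For the second take $\alpha=(0,\tfrac92)$, $\beta=(1,1,-4)$. This $a$-shift leaves $y_{1a}$ unchanged, so MON\* fails.

*Statement i).* Let $w_{ia}=\ln$ in all cells but one. In that special cell let $w$ be continuous, weakly increasing, onto $\mathbb R$, and constant on $[1,2]$. Program (1) still has a unique solution, because distinct feasible matrices differ in at least four cells. Condition (3) still characterizes it, so the rule meets CSY and PE. Two positive fair $2\times2$ matrices can differ only in the special cell. Hence RES fails, and the rule is not welfarist in the sense of Definition 2.

Yet MON\* holds. Use the notation of Section 8.6, but with $S=\{j:d_{ja}\le0\}$, and suppose $S$ is nonempty. Now $d_{jb}$ has the sign of $\tau_b-\sigma_j$, except in the special cell when this difference is zero. Thus $\sigma_j\ge\tau_a$ on $S$. Off $S$ we have $\sigma_j\le\tau_a$, strictly unless $(j,a)$ is special. All terms in (7) are again nonnegative, and those with $j\in S$ and $b\notin B\cup\{a\}$ are strictly positive. So $B=A\setminus a$ and $r'_B=r_B$, a contradiction. The case of $i$-shifts is the transpose.

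**(b)** Let $\mathcal A=\{a,b\}$. Declare a matrix fair if, for some $\lambda\in[0,\infty]$, all its rows satisfy
$$p_b=\lambda p_a+\lambda^2\max\{p_a-1,0\},$$
where $\lambda=\infty$ means $p_a=0$. For a row with total $x_i>0$, the share $p_a$ decreases continuously and strictly from $x_i$ to $0$ as $\lambda$ grows. So this defines a rule, which meets CSY, ETA and PE.

On positive pairs, $\lambda$ is strictly decreasing in $p_a$ and strictly increasing in $p_b$. The proof of RES in Section 8.1 therefore applies with $D(p,q)=\ln\lambda(q)-\ln\lambda(p)$.

Suppose the rule is welfarist. As in Section 8.5 we may take $w_a,w_b$ independent of the agent. Put $\kappa=w_a(1)-w_a(\tfrac12)>0$. From $(\tfrac12,z)\sim(1,2z)$ we get $w_b(2z)-w_b(z)=\kappa$ for all $z>0$. Then $(1,2)\sim(2,8)$ gives $w_a(2)-w_a(1)=2\kappa$, while $(1,6)\sim(2,48)$ gives $w_a(2)-w_a(1)=3\kappa$. This is a contradiction.

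**(c)** Take $\mathcal N=\mathcal A=\{1,2,\dots\}$. Agent 1 fills her total with the resources in their natural order, and the other agents share the remainder proportionally. A matrix is fair exactly when two conditions hold: the rows other than row 1 have rank at most one, and $y_{1b}y_{ja}=0$ for all $a<b$ and $j\ne1$. So the rule is consistent.

RES holds in the absence of agent 1, by Lemma 2. In her presence, for $a<b$, the excess is $e(y)=-\min\{y_{1b},y_{ja}\}$. It is weakly increasing for $\succeq$ and 1-Lipschitz in each entry, which gives the weak part of RES. The strict part is vacuous, since no positive $2\times2$ matrix involving agent 1 is fair.

If the rule were welfarist, Step 10 applied to the other agents would give $w_{2a}=\kappa\ln+\text{constant}$ for every $a$. Agent 2 could then match every positive pair of agent 1, a contradiction.

**(d)** Take $\mathcal N=\mathcal A=\{1,2,3\}$. Let $W_{ia}(z)=z^2/2$ for $i\ne a$, and $W_{ii}(z)=z^2/2+10z$. At $x=r=(2,2,2)$, the rule $F^W$ selects zeros on the diagonal and ones elsewhere. Change the rule at this problem only, selecting $y_{12}=y_{23}=y_{31}=2$ and zeros elsewhere.

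After deletion of null rows and columns, a proper submatrix of $y$ either has at most one entry or is, up to order, a $2\times2$ diagonal matrix with $D=4-10<0$. It is fair by (4). So the new rule is consistent, and it inherits RES and BE. By Step 10, any profile representing it would define the rule $F^W$. Hence it is not welfarist. ■
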